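\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ent}{\mathsf{h}}

\begin{document}

\title{One-Bit Quantization Makes Quickest Detection by Running Consensus Exponentially Faster on Large Expanders}
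\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quickest detection of a data injection attack in Gaussian noise is studied for $N$ sensors that feed every sample into one running consensus recursion, with a fixed number of message-passing rounds per sample. The network may grow with the false alarm period $\kappa$. For unquantized samples, nonnegative weights and bounded degree, we show that every decision rule has delay $\Omega((\ln\kappa)^{1/3})$, even if it uses all messages that the sensor has received. On bounded-degree expanders, with a known baseline and a fixed attack on all sensors, the optimal Pollak delay is of order $\ln\kappa/N+(\ln\kappa)^{1/3}$. If each sample is first quantized to one bit and the recursion has a forgetting factor, a threshold test achieves order $\ln\kappa/N+\ln\ln\kappa$, which no protocol can improve. The same order is achieved for an unknown baseline in a bounded range if secure sensors are evenly spread. Finally, on regular networks of degree at least three and large girth, we find the exact first-order Lorden delay of the best monotone rule for every fixed square-integrable memoryless front end. Each front end other than a one-bit threshold quantizer is strictly worse than some such quantizer.
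\end{abstract}

\section{Introduction}

Running consensus \cite{braca08} lets a sensor network without a fusion center process a stream of observations. Every sensor adds its newest sample to a local statistic, and then averages that statistic with its neighbors for $Q$ rounds. On a fixed network, tests built on this recursion can match centralized tests asymptotically \cite{braca10,liwang}.

Zhang and Wang \cite{zw} use running consensus to detect data injection attacks. In their model the baseline is unknown, some sensors are secure, and each sample is quantized to one bit. They give a false alarm guarantee for a centralized test and bound the errors of the local statistics that approximate it. These error bounds grow polynomially with the number of sensors, and the detection delay is assessed by simulation. The one-bit quantizer is motivated by cost and power.

This paper asks how small the delay of such a scheme can be when the network is large, and how much would be gained by a finer quantizer. For a centralized test, refining the quantizer can only help. For running consensus on large expanders we find that removing the quantizer makes the optimal delay exponentially larger.

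The cause is the weight of recent samples. A sample that entered the recursion a few steps ago has been averaged with only a few others, however large the network is. If samples are unbounded, a handful of recent ones can imitate an attack on the whole network. If they are bounded, their total influence is limited, and one-bit samples give the largest signal for a given limit.

\subsection{Summary of Results}

Let $\kappa$ be the required false alarm period. In the asymptotic statements, the attack size, the maximum degree and $Q$ are fixed.

We first treat unquantized samples and allow an arbitrary decision rule. Theorem~\ref{thm:cube} gives a nonasymptotic lower bound of order $(\ln\kappa)^{1/3}$ on the delay, for every graph, doubly stochastic weight matrix and forgetting factor. It also covers signed weights when all sensors are attacked equally. It holds under Pollak's criterion, for which the exponent $1/3$ is sharp (Proposition~\ref{prop:cube}). Under Lorden's criterion, which is used in \cite{zw}, the loss can be total. On grids and trees of sufficiently large radius with nonzero edge weights, a sensor does no better to first order than it would alone (Theorem~\ref{thm:lorden}).

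We then turn to one-bit samples. Theorem~\ref{thm:bit} bounds the Lorden delay of a threshold test on any network with doubly stochastic weights. The baseline may be unknown within a bounded range if the secure sensors are evenly spread. On expanders the bound is $O(\ln\kappa/N+\ln\ln\kappa)$, which is the optimal order among all protocols. With a known baseline and all sensors attacked, quantization therefore helps as soon as $N\gg(\ln\kappa)^{2/3}$ (Corollary~\ref{cor}).

Finally, Theorem~\ref{thm:opt} compares all fixed square-integrable memoryless front ends. It assumes a known baseline, a uniform attack, a monotone decision rule, and a network whose averaging has a positive entropy rate. It gives the exact coefficient of $\ln\ln\kappa$ in the optimal Lorden delay and shows that only one-bit threshold quantizers can minimize it.

\subsection{Related Work}

Consensus-based change detectors appear in \cite{braca11,stankovic,liu,zw}. The forgetting factor that we use is taken from \cite{stankovic}; see \cite{matta} for a large deviations analysis of a similar recursion. The guarantees in these works and in \cite{braca10,liwang} concern particular tests, and their asymptotic regimes keep the network fixed. We are not aware of an earlier lower bound for all decision rules that separates running consensus from general protocols in the order of the delay.

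The closest result in spirit is that of Bajovi\'c et al.\ \cite{bajovic}. For a fixed number of sensors with random links, they show that the connectivity needed to reach the centralized error exponent depends on the whole distribution of the observations. Lower bounds on the time to average static data are given in \cite{ot}.

Several of our tools are standard. Lemma~\ref{lem:info} follows the change-of-measure method of Lai \cite{lai}; see \cite{ram} for a recent general version. The proof of Theorem~\ref{thm:lorden} hides an input behind an initial state, as in the zero-dynamics attacks of \cite{pasq}. Treating the large and the small coefficients of a bounded random sum separately is the idea behind \cite{ms}. Condition~\ref{cond:ent} is a quantitative form of the equipartition property of random walks \cite{kv}.

Section~\ref{sec:model} sets up the problem. Sections~\ref{sec:raw} and~\ref{sec:bit} treat unquantized and one-bit samples. Section~\ref{sec:opt} optimizes the front end, and Section~\ref{sec:end} concludes.

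\section{Problem Statement and Background}\label{sec:model}

\subsection{Problem Statement}

The sensors are the $N$ vertices of a connected graph of maximum degree $\Delta$. Let $\cB(j,r)$ be the set of sensors within distance $r$ of $j$. We use the model of \cite{zw} with Gaussian noise. At time $t\ge1$, sensor $i$ measures
\begin{equation}
x_i^{(t)}=\theta+\mu_i\,1\{t\ge t_a\}+n_i^{(t)},
\end{equation}
where the $n_i^{(t)}$ are independent and standard normal, with cdf $\Phi$, and $t_a$ is the attack time. Secure sensors form a possibly empty set $\cS$ and have $\mu_i=0$. The others have $\mu_i\ge b>0$. We write $\bmu=(\mu_i)$ and $\mu=\max_i\mu_i$.

Each sample passes through a \emph{front end} $\varphi:\mathbb R\to\mathbb R$ and a gain $c_i$, where $0<c\le|c_i|\le1$. With a forgetting factor $\alpha\in(0,1]$ and $\bG^{(0)}=\mathbf 0$, the network computes
\begin{equation}\label{eq:rc}
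\bG^{(t,0)}=\alpha\bG^{(t-1)}+\big(c_i\varphi(x_i^{(t)})\big)_i,\qquad
\bG^{(t,r)}=\W\bG^{(t,r-1)}\ \ (1\le r\le Q),\qquad \bG^{(t)}=\bG^{(t,Q)}.
\end{equation}
The recursion that counts the bits in \cite{zw} has $\varphi(x)=1\{x>\tau\}$, $c_i=1$ and $\alpha=1$. The unquantized case is $\varphi(x)=x$. Let $\bC=\mathrm{diag}(c_i)$. Following \cite{zw}, we always assume the following.

\begin{condition}\label{cond:W}
The off-diagonal entries of $\W$ vanish outside the edges of the graph, $\W\one=\one$, $\one^T\W=\one^T$, and the second largest singular value $\sigma_2$ of $\W$ is less than $1$.
\end{condition}

In particular $\|\W\|_2=1$. We call $\W$ doubly stochastic if its entries are also nonnegative.

Fix a sensor $j$. Its \emph{view} at time $t$ consists of the numbers $\Gamma_k^{(t,r)}$ with $k\in\cB(j,1)$ and $0\le r<Q$. These are all the values that it sends or receives, and they determine its own inputs and $\Gamma_j^{(t)}$. A \emph{local rule} is a stopping time that is a measurable function of the views.

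Let $\bp_s$ be row $j$ of $\W^{Q(s+1)}$. Then
\begin{equation}\label{eq:layers}
\Gamma_j^{(t)}=\sum_{s=0}^{t-1}\alpha^s\sum_i p_s(i)\,c_i\varphi(x_i^{(t-s)}),\qquad
\|\bp_s\|_2^2\le\frac1N+\sigma_2^{2Q(s+1)},
\end{equation}
and $\|\bp_s\|_2$ is nonincreasing in $s$. We call $s$ the \emph{age} of a sample.

\subsection{Quickest Detection}

Let $\cF_t$ be generated by all samples of all sensors up to time $t$. Let $\PP_t$ be the law for $t_a=t$, and $\PP_\infty$ the law with no attack. We require $\E_\infty T\ge\kappa$. The delays of Lorden \cite{lorden} and Pollak \cite{pollak} are
\begin{equation}
J(T)=\sup_t\operatorname*{ess\,sup}\E_t\big[(T-t+1)^+\mid\cF_{t-1}\big],\qquad
J_P(T)=\sup_t\E_t[T-t+1\mid T\ge t],
\end{equation}
and $J_P(T)\le J(T)$.

All our lower bounds allow the rule to know $\theta$ and $\bmu$, and to use an independent random seed that is included in $\cF_0$. They therefore also apply when the parameters are unknown and data from a secure period of any length are available, as in \cite{zw}.

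In our constructions, the test statistic crosses its threshold at any given time with $\PP_\infty$-probability at most $1/(2\kappa)$. This suffices, because then
\begin{equation}\label{eq:arl}
\E_\infty T\ge\sum_{t\ge0}\Big(1-\frac t{2\kappa}\Big)^+\ge\kappa .
\end{equation}
For lower bounds we use the next lemma, in which $\bmu$ may be any vector.

\begin{lemma}\label{lem:info}
Let $\E_\infty T\ge\kappa>2$ and let $d\ge1$ be an integer. Let $\by\in\mathbb R^{Nd}$ collect the samples at times $t,\dots,t+d-1$, and let $\mathbf m=(\bmu,\dots,\bmu)$. Suppose that, for a fixed matrix $\mathbf A$ and every $t$, the event $\{T<t+d\}$ is determined by $\cF_{t-1}$ and $\mathbf A\by$. Suppose also that
\[
\langle\mathbf a,\mathbf m\rangle^2\le2I\|\mathbf a\|_2^2\quad\text{for all $\mathbf a$ in the row space of $\mathbf A$,}
\]
where $0<I<\Lambda\triangleq\ln(\kappa/(2d))$. Then for some $t\ge2$,
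\begin{equation}\label{eq:info}
\PP_t(T\ge t+d\mid T\ge t)\ge1-e^{-(\sqrt\Lambda-\sqrt I)^2}.
\end{equation}
In particular, $J_P(T)\ge(d+1)/2$ if $\kappa\ge256$, $d\le\sqrt\kappa/2$ and $I\le(\ln\kappa)/8$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:info}.
\end{IEEEproof}

The lemma gives a benchmark for every protocol with $Q$ rounds per sample, whatever its messages. In $d$ steps, new samples reach $j$ only from $\cB(j,Qd)$. We may thus take $I=\frac12\mu^2d\min\{N,(\Delta+1)^{Qd}\}$. Let $d$ be the integer part of the larger of $\ln\kappa/(4\mu^2N)$ and $\ln\ln\kappa/(2Q\ln(\Delta+1))$. For large $\kappa$ we obtain
\begin{equation}\label{eq:cone}
J_P(T)=\Omega\Big(\frac{\ln\kappa}N+\ln\ln\kappa\Big),
\end{equation}
with a constant that depends only on $\mu$, $Q$ and $\Delta$.

\section{Running Consensus on Unquantized Samples}\label{sec:raw}

In this section $\varphi(x)=x$.

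\subsection{A Cube-Root Lower Bound}

\begin{theorem}\label{thm:cube}
Suppose that $\W$ is doubly stochastic, or that $c_i=1$ and $\mu_i=\mu$ for all $i$. For every $\alpha\in(0,1]$ and every local rule with $\E_\infty T\ge\kappa\ge256$,
\begin{equation}
J_P(T)\ge\frac12\min\bigg\{\Big(\frac{c^2\ln\kappa}{16\mu^2|\cB(j,Q)|}\Big)^{1/3},\ \frac{\sqrt\kappa}2\bigg\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $V=|\cB(j,Q)|$, and let $\by_1,\dots,\by_d$ be the sample vectors at times $t,\dots,t+d-1$. Their contribution to $\bG^{(t+s-1,0)}$ is $\bz_s$, where
\[
\bz_0=\mathbf0,\qquad \bz_s=\alpha\W^Q\bz_{s-1}+\bC\by_s .
\]
The view at that time is an $\cF_{t-1}$-measurable vector plus a linear function of the entries of $\bz_s$ in $\cB(j,Q)$. These linear functions define the matrix $\mathbf A$ of Lemma~\ref{lem:info}.

Every functional in the row space of $\mathbf A$ has the form $\sum_s\langle\bg_s,\bz_s\rangle$, with each $\bg_s$ supported on $\cB(j,Q)$. It equals $\sum_s\langle\bC\bk_s,\by_s\rangle$, where
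\begin{equation}\label{eq:back}
\bk_{d+1}=\mathbf0,\qquad \bk_s=\bg_s+\alpha(\W^Q)^T\bk_{s+1}.
\end{equation}
Put $K^2=\sum_s\|\bk_s\|_2^2$. The squared norm of the functional is at least $c^2K^2$. Since $\|\W\|_2=1$, (\ref{eq:back}) gives $\|\bg_s\|_2\le\|\bk_s\|_2+\|\bk_{s+1}\|_2$, and so
\begin{equation}\label{eq:source}
\sum_{s=1}^d\|\bg_s\|_2^2\le4K^2 .
\end{equation}

We claim that $|\langle\bC\bk_s,\bmu\rangle|\le\mu\sum_{r\ge s}\|\bg_r\|_1$. If $\W$ is doubly stochastic, this follows from (\ref{eq:back}) because $\W^T$ is a contraction in $\ell_1$. In the other case it follows from $\langle\bk_s,\one\rangle=\langle\bg_s,\one\rangle+\alpha\langle\bk_{s+1},\one\rangle$. Now use $\|\bg_r\|_1\le\sqrt V\|\bg_r\|_2$, the Cauchy--Schwarz inequality and (\ref{eq:source}):
\[
\Big|\sum_{s=1}^d\langle\bC\bk_s,\bmu\rangle\Big|\le\mu\sqrt V\sum_{r=1}^d r\|\bg_r\|_2\le2\mu\sqrt V\,d^{3/2}K .
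\]
Hence Lemma~\ref{lem:info} applies with $I=2\mu^2Vd^3/c^2$. Take $d$ to be the integer part of the minimum in the theorem. If $d=0$, the bound follows from $J_P\ge1$.
\end{IEEEproof}

Thus the information that reaches a sensor in $d$ steps is $O(d^3)$, even when exponentially many sensors have contributed to its statistic.

\subsection{Sharpness of the Exponent}

\begin{proposition}\label{prop:cube}
Let $\theta$ be known, $\cS=\emptyset$, $c_i=1$, $\kappa\ge2$, and let $\W$ be doubly stochastic. There are a forgetting factor and a local rule with $\E_\infty T\ge\kappa$ and
\[
J_P(T)\le C_0\bigg[1+\frac{\ln\kappa}{b^2N}+\Big(\frac{\ln\kappa}{b^2(1-\sigma_2)^2}\Big)^{1/3}\bigg],
\]
where $C_0$ is an absolute constant.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:cube}.
\end{IEEEproof}

\subsection{No Gain from the Network under Lorden's Criterion}

Let $\W_r$ be the submatrix of $\W$ whose rows are the sensors at distance $r$ from $j$ and whose columns are those at distance $r+1$. We say that $\W$ has \emph{depth} $R$ at $j$ if $\W_1,\dots,\W_{R-1}$ are nonempty and have full row rank.

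Suppose that all edge weights are nonzero. If $\cB(j,R)$ is a tree with no leaf at distance less than $R$, then $\W$ has depth $R$, because each row has a column of its own. The same conclusion holds if $\cB(j,R)$ is a ball of the grid $\mathbb Z^D$ centered at the origin. Indeed, given a nontrivial combination of rows of $\W_r$, choose a point of its support whose first coordinate is largest in absolute value. Its outward neighbor along that coordinate is adjacent to no other point of the support, so the combination is nonzero.

\begin{theorem}\label{thm:lorden}
Let $\W$ have depth $R$ at $j$. For every $\alpha\in(0,1]$ and every local rule with $\E_\infty T\ge\kappa$,
\begin{equation}
J(T)\ge(1-o(1))\min\Big\{\Big\lfloor\frac RQ\Big\rfloor,\ \frac{2\ln\kappa}{\mu^2}\Big\}\qquad(\kappa\to\infty),
\end{equation}
where the $o(1)$ term depends only on $\kappa$ and $\mu$.
\end{theorem}
\begin{IEEEproof}
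Fix $\epsilon\in(0,1)$ and let $d=\min\{\lfloor R/Q\rfloor-1,\lfloor2(1-\epsilon)\ln\kappa/\mu^2\rfloor\}$. Since $J\ge1$, we may assume $d\ge1$.

We first construct a vector $\bff$ that vanishes on $\cB(j,Q)$ and satisfies
\begin{equation}\label{eq:hide}
\alpha\W^Q\bff+\bC\bmu=\bff+c_j\mu_j\mathbf e_j+\mathbf v,\qquad \mathbf v=\mathbf0\text{ on }\cB(j,R-Q),
\end{equation}
where $\mathbf e_j$ is the $j$-th unit vector. The equation at $j$ holds automatically. For $r=1,\dots,R-Q$ in turn, consider the equations at distance $r$. They involve the entries of $\bff$ at distance $r+Q$ through the surjective matrix $\alpha\W_r\cdots\W_{r+Q-1}$. All other entries that they involve are closer to $j$ and already chosen. So they can be solved. Set $\bff=\mathbf0$ beyond distance $R$.

Compare two scenarios driven by the same noise. In the first, the samples at time $t-1$ are shifted by $\bC^{-1}\bff$, and the attack $\bmu$ starts at time $t$. In the second there is no shift, and the attack $\mu_j\mathbf e_j$ starts at time $t$. The vectors $\bG^{(t-1,0)}$ in the two scenarios differ by $\bff$. By (\ref{eq:hide}) and induction, the vectors $\bG^{(t+s,0)}$ differ by
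\[
\bff+\sum_{r=0}^s(\alpha\W^Q)^r\mathbf v .
\]
For $s<d$ this vanishes on $\cB(j,Q)$, because $R\ge Q(d+1)$. The views of $j$ therefore coincide up to time $t+d-1$.

Apply Lemma~\ref{lem:info} to the second scenario, with $\mathbf A$ the identity and $I=(1-\epsilon)\ln\kappa$. For some $t\ge2$, there is a set of histories of positive probability on which $T\ge t+d$ has conditional probability $1-o(1)$. Its translate by $\bC^{-1}\bff$ at time $t-1$ also has positive probability, as the samples are Gaussian. On the translate, the same conditional probability holds under the attack $\bmu$. Hence $J(T)\ge(1-o(1))(d+1)$, and $\epsilon$ is arbitrary.
\end{IEEEproof}

If $\mu_j=\mu$ and the parameters are known, the CUSUM test on the samples of sensor $j$ alone has delay $(1+o(1))\,2\ln\kappa/\mu^2$ \cite{lorden}. So for $R\ge2Q\ln\kappa/\mu^2$ the messages have no first-order value. The histories in this proof may contain very large samples. Theorem~\ref{thm:cube} does not rely on such histories.

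\section{Running Consensus on One-Bit Samples}\label{sec:bit}

\subsection{A Threshold Test with Unknown Parameters}

Let $u_i^{(t)}=1\{x_i^{(t)}>\tau\}$. Fix $\delta\in(0,1)$ and define
\[
\Theta_\delta=\{\theta:\Phi(\tau-\theta)-\Phi(\tau-\theta-b)\ge\delta\}.
\]
Every bounded range of $\theta$ lies in some $\Theta_\delta$. Let $n\ge1$ be an integer such that
\begin{equation}\label{eq:n}
\|\bp_n\|_2^2\le n/\ln(2\kappa).
\end{equation}
We consider two settings for the inputs $\xi_i^{(t)}=c_i\varphi(x_i^{(t)})$.
\begin{itemize}
\item[(U)] The baseline $\theta$ is unknown. For some $\pi\in(0,1)$, with $\gamma=\pi(1-\pi)\delta$, the secure sensors satisfy
\begin{equation}\label{eq:spread}
\Big|\sum_{i\in\cS}p_s(i)-\pi\Big|\le\frac\gamma8\qquad\text{for all }s\ge n .
\end{equation}
The inputs are $\xi_i^{(t)}=(\pi-1\{i\in\cS\})\,u_i^{(t)}$.
\item[(K)] The baseline $\theta$ is known, $\cS=\emptyset$ and $\gamma=\delta$. The inputs are $\xi_i^{(t)}=u_i^{(t)}-\E_\infty u_i^{(t)}$.
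\end{itemize}
Condition (\ref{eq:spread}) says that the secure sensors are evenly spread. For example, let $\cS$ be one side of a regular bipartite graph, and let each sensor give weight $1/2$ to itself and $1/(2\Delta)$ to each neighbor. Then (\ref{eq:spread}) holds with $\pi=1/2$.

\begin{theorem}\label{thm:bit}
Let $\W$ be doubly stochastic, let $\kappa\ge1$, and assume (\ref{eq:n}) and either (U) or (K). Set
\[
\alpha=1-\frac{\gamma^2}{128n},\qquad T=\min\Big\{t:(1-\alpha)\Gamma_j^{(t)}\ge\frac{3\gamma}8\Big\}.
\]
Then $\E_\infty T\ge\kappa$ for every $\theta\in\mathbb R$. For every $\theta\in\Theta_\delta$ and all attack values $\mu_i\ge b$, $i\notin\cS$,
\begin{equation}
J(T)\le2d,\qquad d=\Big\lceil\frac{128n}{\gamma^2}\ln\frac{16}\gamma\Big\rceil .
\end{equation}
\end{theorem}
\begin{IEEEproof}
By (\ref{eq:layers}), the test statistic is $Z_t=\sum_{s<t}w_sY_s$, where $w_s=(1-\alpha)\alpha^s$ and $Y_s=\sum_ip_s(i)\xi_i^{(t-s)}\in[-1,1]$.

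Let $s\ge n$. In setting (U), (\ref{eq:spread}) gives $|\E Y_s|\le\gamma/8$ if the samples of age $s$ precede the attack. If they follow it and $\theta\in\Theta_\delta$, then
\[
\E Y_s\ge-\frac\gamma8+\pi\delta\Big(1-\pi-\frac\gamma8\Big)\ge\frac{3\gamma}4 .
\]
Both bounds also hold in setting (K).

The ages $s<n$ have total weight at most $n(1-\alpha)\le\gamma/16$. For the older samples, (\ref{eq:n}) gives
\[
\sum_{s\ge n}w_s^2\|\bp_s\|_2^2\le\frac{(1-\alpha)n}{\ln(2\kappa)}=\frac{\gamma^2}{128\ln(2\kappa)} .
\]
The inputs are independent and each lies in an interval of length at most $1$. By Hoeffding's inequality, the contribution of any set of ages $s\ge n$ exceeds its mean by $\gamma/16$ with probability at most $1/(2\kappa)$. The same bound holds for the lower tail.

With no attack, it follows that $Z_t\le\gamma/16+\gamma/8+\gamma/16<3\gamma/8$ except with probability $1/(2\kappa)$. So (\ref{eq:arl}) applies.

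Now suppose that the last $d$ sampling times follow the attack, and condition on all earlier samples. These have total weight at most $\alpha^d\le\gamma/16$. The ages $n\le s<d$ have total weight at least $7/8$. With conditional probability at least $1/2$,
\[
Z_t\ge\frac78\cdot\frac{3\gamma}4-\frac{3\gamma}{16}>\frac{3\gamma}8 .
\]
Applying this to successive blocks of $d$ steps gives $J(T)\le2d$.
\end{IEEEproof}

\subsection{Comparison with Unquantized Samples}

By (\ref{eq:layers}), condition (\ref{eq:n}) holds for
\begin{equation}\label{eq:nexp}
n=\bigg\lceil\max\Big\{\frac{2\ln(2\kappa)}N,\ \frac{\ln(2\ln(2\kappa))}{2Q\ln(1/\sigma_2)}\Big\}\bigg\rceil .
\end{equation}

\begin{corollary}\label{cor}
Fix $\theta,\tau,\mu,Q,\Delta$ and $\sigma<1$. Let $\W$ be doubly stochastic with $\sigma_2\le\sigma$, let $\theta$ be known, and let $c_i=1$ and $\mu_i=\mu$ for all $i$. Minimize the delay over $\alpha$ and all local rules with $\E_\infty T\ge\kappa$. As $\kappa\to\infty$, uniformly in $N$:
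\begin{enumerate}
\item for $\varphi(x)=x$, the optimal $J_P$ is $\Theta(\ln\kappa/N+(\ln\kappa)^{1/3})$;
\item for $\varphi(x)=1\{x>\tau\}$, the optimal $J_P$ and $J$ are both $\Theta(\ln\kappa/N+\ln\ln\kappa)$, which is the optimal order among all protocols with $Q$ rounds per sample.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
The first claim follows from (\ref{eq:cone}), Theorem~\ref{thm:cube} and Proposition~\ref{prop:cube}. The second follows from (\ref{eq:cone}), Theorem~\ref{thm:bit} and (\ref{eq:nexp}). Subtracting a known constant from $\varphi$ only shifts the views by known amounts.
\end{IEEEproof}

The exponential gap persists in setting (U). Theorem~\ref{thm:cube} applies there with $c=\min\{\pi,1-\pi\}$, while Theorem~\ref{thm:bit} gives delay $O(\ln\ln\kappa)$ on expanders with $N\ge\ln\kappa$. One round per sample is enough for this. To reach the same order without quantization, Theorem~\ref{thm:cube} requires $Q\ge(1-o(1))\ln\ln\kappa/\ln(\Delta+1)$.

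Under Lorden's criterion there is also a polynomial gap on grids. Consider the lazy simple random walk on a $D$-dimensional torus whose side is much larger than $\ln\kappa$. The usual return probability estimate gives $\|\bp_n\|_2^2=O(n^{-D/2}+1/N)$. Theorem~\ref{thm:bit} then yields $J=O((\ln\kappa)^{2/(D+2)})$, whereas Theorem~\ref{thm:lorden} gives $J=\Omega(\ln\kappa)$ for unquantized samples.

\section{Optimality of the One-Bit Front End}\label{sec:opt}

The proof of Theorem~\ref{thm:bit} would also work for a clipper or a multi-bit quantizer. To compare such front ends we need the exact constant in the delay.

In this section $\theta$ is known, $c_i=1$ and $\mu_i=\mu$ for all $i$, and $\W$ is doubly stochastic. The network depends on $\kappa$, while $\theta,\mu,Q,\Delta$ and $\varphi$ are fixed.

\subsection{Entropy Rate and Monotone Rules}

\begin{condition}\label{cond:ent}
There is $\ent>0$ with the following property. Fix $\epsilon\in(0,1)$ and $K>1$. Uniformly over $k\in\cB(j,1)$ and $K^{-1}\ln\ln\kappa\le n\le K\ln\ln\kappa$, row $k$ of $\W^n$ puts mass $1-o(1/\ln\ln\kappa)$ on a \emph{typical set}. This set has at most $e^{(1+\epsilon)\ent n}$ sensors, each of weight at most $e^{-(1-\epsilon)\ent n}$.
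\end{condition}

For example, take $\Delta$-regular graphs with $\Delta\ge3$ whose girth grows faster than $\ln\ln\kappa$, and give every edge the same weight $w\in(0,1/\Delta)$. For the relevant $n$, a row of $\W^n$ is the law of a random walk on the regular tree. Its distance from the start has drift $v=(\Delta-2)w$, except during visits to the start, and the number of these visits has a geometric tail. By Azuma's inequality, the distance is within $\epsilon vn/2$ of $vn$ except with probability $e^{-\Omega(n)}$. The law is uniform on each sphere. So Condition~\ref{cond:ent} holds with
\[
\ent=(\Delta-2)\,w\ln(\Delta-1).
\]

A local rule is \emph{monotone} if increasing any entries of the views can only make it stop earlier. Such a rule may depend on time and on all past views. The restriction is natural because the attack increases the samples. Let $J_\varphi(\kappa)$ be the infimum of $J(T)$ over $\alpha\in(0,1]$ and all monotone rules with $\E_\infty T\ge\kappa$.

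\subsection{The Exact First-Order Delay}

Let $m_0$ and $m_1$ be the means of $\varphi(x_i^{(t)})$ before and after the attack. An increasing affine change of $\varphi$ does not alter $J_\varphi$. We therefore normalize every essentially bounded, nonconstant $\varphi$ to have essential infimum $0$ and essential supremum $1$. Then $m_0,m_1\in(0,1)$, and we define
\begin{equation}\label{eq:C}
C(m_0,m_1)=\inf\big\{\lambda>0:\ m_1(1-a^\lambda)>1-(1-m_0)a\ \text{ for some }a\in(0,1)\big\}.
\end{equation}
This is infinite if $m_1\le m_0$. Otherwise
\begin{equation}\label{eq:C2}
C(m_0,m_1)=\min_{\frac{1-m_1}{1-m_0}<a<1}\ \frac1{\ln a}\ln\Big(1-\frac{1-(1-m_0)a}{m_1}\Big),
\end{equation}
where the minimum is attained because the expression diverges at both endpoints. Also $C(m_0,m_1)>1$. Indeed, at $\lambda=1$ the right side of the inequality in (\ref{eq:C}) exceeds the left by at least $\min\{m_0,1-m_1\}$, and $a^\lambda\to a$ uniformly in $a$ as $\lambda\to1$.

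\begin{theorem}\label{thm:opt}
Assume the setting of this section and Condition~\ref{cond:ent}. Let $\varphi$ be square-integrable before and after the attack, and not almost everywhere constant. Then
\begin{equation}\label{eq:limit}
\lim_{\kappa\to\infty}\frac{Q\,\ent\,J_\varphi(\kappa)}{\ln\ln\kappa}=
\begin{cases}C(m_0,m_1),&\varphi\text{ essentially bounded},\\ \infty,&\text{otherwise.}\end{cases}
\end{equation}
Unless $\varphi$ agrees almost everywhere with an increasing affine image of a quantizer $1\{x>\tau\}$, some quantizer of this form has a strictly smaller limit.
\end{theorem}

The scale of the delay is $\ell\triangleq\ln\ln\kappa/(Q\ent)$. Samples younger than $\ell$ come mostly from fewer than $\ln\kappa$ sensors. Within a false alarm period they will, at some time, all be near their maximum. Older samples obey the law of large numbers. With $a=\alpha^\ell$, the normalized statistic can therefore reach $1-(1-m_0)a$ without an attack. After the worst history and $\lambda\ell$ steps of attack, it is near $m_1(1-a^\lambda)$. These are the two sides of (\ref{eq:C}).

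\begin{IEEEproof}
\emph{Step 1: Upper bound.} Let $\varphi$ be normalized and let $\lambda>C(m_0,m_1)$. Choose $a\in(0,1)$ and $h$ with
\[
1-(1-m_0)a<h<m_1(1-a^\lambda).
\]
Set $\alpha=a^{1/\ell}$, so that $1-\alpha\to0$. Stop when $Z_t=(1-\alpha)\Gamma_j^{(t)}$ reaches $h$. This rule is monotone.

Fix a small $\epsilon$ and a large $K$. Apply Condition~\ref{cond:ent} with $\epsilon/(1+\epsilon)$ in place of $\epsilon$. For $(1+\epsilon)\ell\le s\le K\ell$, the typical entries of $\bp_s$ are then at most $1/\ln\kappa$. The corresponding coefficients of $Z_t$ have sum $a^{1+\epsilon}-a^K+o(1)$, and the sum of their squares is at most $(1-\alpha)/\ln\kappa$. We apply Hoeffding's inequality to these samples and bound all other inputs by $1$. Terms missing for small $t$ only decrease $Z_t$. With no attack,
\[
Z_t\le1-(1-m_0)(a^{1+\epsilon}-a^K)+\epsilon+o(1)<h,
\]
except with probability $\exp(-2\epsilon^2\ln\kappa/(1-\alpha))$. This is at most $1/(2\kappa)$ for large $\kappa$, so (\ref{eq:arl}) applies.

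After $\lceil\lambda\ell\rceil$ steps of attack, the samples from these steps contribute to $Z_t$ a term with mean at least $m_1(1-a^\lambda)$ and variance at most $1-\alpha$. Earlier samples contribute a nonnegative term. Each such block therefore produces an alarm with probability $1-o(1)$, whatever the past. Hence $J_\varphi(\kappa)\le(\lambda+o(1))\ell$.

\emph{Step 2: Parameters for the lower bound.} Let $C$ be the right side of (\ref{eq:limit}). Suppose that along a sequence $\kappa\to\infty$ there are forgetting factors and monotone rules with $\E_\infty T\ge\kappa$ and $J(T)\le\lambda'\ell$, where $\lambda'<C$. Choose $\lambda$ with $\max\{1,\lambda'\}<\lambda<C$. Put $d=\lfloor\lambda\ell\rfloor$ and $2\beta=1-\lambda'/\lambda$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\PP_t(T<t+d\mid\cF_{t-1})\ge2\beta\quad\text{a.s., for every }t .
\end{equation}
Passing to a subsequence, we may assume that $\alpha^\ell\to a\in[0,1]$.

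We choose constants $y_-<m_0$ and $y_+>\max\{m_0,m_1\}$ such that $\{\varphi\le y_-\}$ and $\{\varphi\ge y_+\}$ have positive probability. We also choose $K>\lambda$ and a small $\epsilon\in(0,1/4)$, and put $L=\lceil K\ell\rceil$ and
\[
A_1=y_+-m_1-2\epsilon>0,\qquad A_2=(m_1-m_0)^++2\epsilon,\qquad A_3=m_0-y_--\epsilon>0 .
\]
We claim that this can be done, with $\epsilon$ as small as we wish, so that for large $\kappa$
\begin{equation}\label{eq:pos}
A_1\sum_{\epsilon\ell\le s\le(1-\epsilon)\ell}\alpha^s-A_2\sum_{(1-\epsilon)\ell<s<d}\alpha^s+A_3\sum_{d\le s<L}\alpha^s>0 .
\end{equation}
If $a=0$, any choice works. The first sum is at least $(\ell/5)\alpha^{\ell/2}$, the second is at most $\lambda\ell\alpha^{3\ell/4}$, and $\alpha^{\ell/4}\to0$.

If $a>0$, divide (\ref{eq:pos}) by $\ell$ and pass to the limit of the Riemann sums. Then let $\epsilon\to0$ and $K\to\infty$, and let $y_\pm$ tend to the essential bounds $\varphi_\pm$ of $\varphi$. The resulting quantity is
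\[
\Psi=(\varphi_+-m_1)\int_0^1a^s\,ds-(m_1-m_0)^+\int_1^\lambda a^s\,ds+(m_0-\varphi_-)\int_\lambda^\infty a^s\,ds ,
\]
and it suffices to show that $\Psi>0$. If $\varphi$ is unbounded or $a=1$, then $\Psi=\infty$. If $m_1\le m_0$, the negative term is absent. In the remaining case,
\[
\Psi\ln(1/a)=1-(1-m_0)a-m_1(1-a^\lambda),
\]
which is positive because $\lambda<C$ and the expression is strictly decreasing in $\lambda$. This proves the claim.

\emph{Step 3: Two continuations of a history.} Let $\cU$ be the union of $\cB(j,Q(\epsilon\ell+1))$ and the typical sets of the rows $k\in\cB(j,1)$ of $\W^{Qs+r}$, for $\epsilon\ell\le s\le(1-\epsilon)\ell$ and $0\le r<Q$. For small $\epsilon$ the ball has $O(\sqrt{\ln\kappa})$ sensors. There are $O(\ell)$ typical sets, each of size $O((\ln\kappa)^{1-\epsilon^2})$. So $|\cU|\le(\ln\kappa)^{1-\epsilon^2/2}$ for large $\kappa$.

Let $H$ be a quantile of a single input, chosen so that
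\[
\PP_\infty(\varphi\ge H)\ge e^{-\ell^2}\ge\PP_\infty(\varphi>H).
\]
For large $\kappa$ we have $H\ge y_+$. By the Cauchy--Schwarz inequality, an attacked sample has $\varphi>H$ with probability at most $e^{(\mu^2-\ell^2)/2}$.

Fix a time $t\ge0$ and a history up to $t$. We continue it for $L+d$ steps in two independent ways.
\begin{itemize}
\item[(A)] For $L$ \emph{quiet} steps, all samples are unattacked and conditioned on $\varphi\le y_-$. The attack starts at time $t+L+1$.
\item[(B)] There is no attack. Throughout, the samples at sensors in $\cU$ are conditioned on $\varphi\ge H$.
\end{itemize}
The conditioning in (A) has positive probability. By (\ref{eq:markov}), for almost every history, the rule stops by time $t+L+d$ in (A) with probability at least $2\beta$. The conditioning in (B) has probability at least
\begin{equation}\label{eq:cost}
\exp\big(-\ell^2(L+d)|\cU|\big)\ge\kappa^{-1/2}
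\end{equation}
for large $\kappa$.

\emph{Step 4: The views in (B) dominate those in (A).} Consider an entry $\Gamma_k^{(t',r)}$ of a view, with $t<t'\le t+L+d$. It equals a term common to both continuations plus
\[
\sum_{s=0}^{t'-t-1}\alpha^sY_s,\qquad Y_s=\sum_i(\W^{Qs+r})_{ki}\,\varphi(x_i^{(t'-s)}).
\]
There are $O(\ell^2)$ averages $Y_s$ over all entries and ages. For $s\ge\epsilon\ell$, Condition~\ref{cond:ent} shows that the weights in $Y_s$ have squared norm $o(\ell^{-2})$. In (B) we bound the inputs from $\cU$ below by $y_+$. Chebyshev's inequality and a union bound then show that, with probability $1-o(1)$, all of the following hold.
\begin{itemize}
\item In (B), $Y_s\ge m_0-\epsilon$ for $s\ge\epsilon\ell$.
\item In (B), $Y_s\ge y_+-\epsilon$ for $\epsilon\ell\le s\le(1-\epsilon)\ell$, since $\cU$ carries weight $1-o(1)$.
\item In (A), $Y_s\le m_1+\epsilon$ for attacked steps of age $s\ge\epsilon\ell$, and $Y_s\le y_-$ for quiet steps.
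\item In (A), no input from $\cU$ exceeds $H$, since there are only $e^{O(\ell)}$ such inputs.
\end{itemize}
This probability does not depend on $t$ or on the history.

Let $D_s$ be the value of $Y_s$ in (B) minus its value in (A). For $s<\epsilon\ell$ the weights are supported on $\cU$, so $D_s\ge H-H=0$. For quiet steps of age $s\ge\epsilon\ell$, we have $D_s\ge A_3$. For attacked steps, $D_s\ge A_1$ if $\epsilon\ell\le s\le(1-\epsilon)\ell$, and $D_s\ge-A_2$ if $s>(1-\epsilon)\ell$.

If no attacked step is older than $(1-\epsilon)\ell$, every $D_s$ is nonnegative. Otherwise all ages up to $(1-\epsilon)\ell$ are attacked, all attacked ages are below $d$, and all ages in $[d,L)$ are quiet. In that case $\sum_s\alpha^sD_s$ is at least the left side of (\ref{eq:pos}). Thus, with probability $1-o(1)$, every entry of every view in (B) is at least its value in (A).

By monotonicity, the rule stops by time $t+L+d$ in (B) with probability at least $\beta$. Together with (\ref{eq:cost}), this gives
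\[
\PP_\infty(T\le t+L+d\mid\cF_t)\ge\beta\kappa^{-1/2}\quad\text{a.s., for every }t .
\]
Hence $\E_\infty T\le(L+d)\sqrt\kappa/\beta<\kappa$ for large $\kappa$. This contradiction proves (\ref{eq:limit}).

\emph{Step 5: Comparison of front ends.} A threshold quantizer has $m_1>m_0$, so its limit is finite. It remains to consider a normalized $\varphi$ with $m_1>m_0$. Choose $\tau$ with $1-\Phi(\tau-\theta)=m_0$. The likelihood ratio of a sample is strictly increasing, so the Neyman--Pearson lemma gives $m_1\le1-\Phi(\tau-\theta-\mu)$. Equality holds only if $\varphi=1\{x>\tau\}$ almost everywhere. For each $a$, the expression in (\ref{eq:C2}) is strictly decreasing in $m_1$, and the range of $a$ grows with $m_1$. Since the minimum is attained, $C(m_0,m_1)$ is strictly decreasing in $m_1$.
\end{IEEEproof}

The optimal delay depends on a bounded front end only through its range and its two means, so additional output levels bring no benefit. The theorem is asymptotic, and its constant can be large. For the values $\theta=\tau=1$ and $\mu=0.2$ simulated in \cite{zw}, we have $m_0=0.5$, $m_1\approx0.579$ and $C(m_0,m_1)\approx26.5$. We do not claim that quantization helps at the network size and false alarm periods of those simulations.

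\section{Conclusions}\label{sec:end}

On large bounded-degree expanders, the one-bit quantizer of \cite{zw} lets running consensus reach the optimal order of delay, once a forgetting factor is added. Removing the quantizer raises the delay from order $\ln\ln\kappa$ to at least order $(\ln\kappa)^{1/3}$, for every decision rule. Under the assumptions of Section~\ref{sec:opt}, every finer fixed front end is strictly worse than a one-bit quantizer among monotone rules.

Theorems~\ref{thm:cube}, \ref{thm:lorden} and~\ref{thm:opt} concern the single recursion (\ref{eq:rc}), into which every sample is injected on arrival. They do not cover protocols that suspend the injection while the network mixes. Nor do they cover several parallel recursions or inputs with memory, both of which occur in the full test of \cite{zw}. Such schemes remain subject to (\ref{eq:cone}). On bounded-degree expanders, in settings (U) and (K), they can therefore improve on Theorem~\ref{thm:bit} by at most a factor independent of $\kappa$ and $N$.

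\appendices

\section{Proof of Lemma~\ref{lem:info}}\label{app:info}

Suppose that $\PP_\infty(T<t+d\mid T\ge t)>2d/\kappa$ for every $t\ge2$ with $\PP_\infty(T\ge t)>0$. Summing over blocks of length $d$ gives $\E_\infty T\le1+\kappa/2<\kappa$, a contradiction. So for some $t\ge2$ this conditional probability is at most $e^{-\Lambda}$.

Let $\mathbf m'$ be the projection of $\mathbf m$ onto the row space of $\mathbf A$, so that $\|\mathbf m'\|_2^2\le2I$. The likelihood ratio of $\mathbf A\by$ is
\[
X=\exp\big(\langle\mathbf m',\by-\theta\one\rangle-\|\mathbf m'\|_2^2/2\big).
\]
It is independent of $\cF_{t-1}$, and $\E_\infty X^p\le e^{p(p-1)I}$ for $p>1$. By H\"older's inequality,
\[
\PP_t(T<t+d\mid T\ge t)=\E_\infty\big[X\,1\{T<t+d\}\mid T\ge t\big]\le e^{(p-1)I-(1-1/p)\Lambda}.
\]
The choice $p=\sqrt{\Lambda/I}$ gives (\ref{eq:info}). Under the additional assumptions, $\Lambda\ge(\ln\kappa)/2$, and hence $(\sqrt\Lambda-\sqrt I)^2\ge(\ln\kappa)/8\ge\ln2$. The delay is then at least $d+1$ with conditional probability at least $1/2$.

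\section{Proof of Proposition~\ref{prop:cube}}\label{app:cube}

Since $\theta$ is known, we may take $\theta=0$. For an integer $n\ge2$, let $\alpha=1-1/n$ and $Z_t=\sum_{k=0}^{n-1}\Gamma_j^{(t-k)}$, where $\Gamma_j^{(t)}=0$ for $t\le0$. Apply the triangle inequality over the ages in (\ref{eq:layers}). A sum of $M$ consecutive values of $\Gamma_j$ then has standard deviation at most
\[
\sqrt M\sum_{s\ge0}\alpha^s\|\bp_s\|_2\le\sqrt M\,\rho,\qquad \rho=\frac n{\sqrt N}+\frac1{1-\sigma_2}.
\]
Let $h=\rho\sqrt{2n\ln(4\kappa)}$ and $T=\min\{t:|Z_t|>h\}$. The Gaussian tail bound and (\ref{eq:arl}) give $\E_\infty T\ge\kappa$.

Choose the least $n\ge2$ with $bn^2/2>2h$. It is at most an absolute constant times the bracket in the proposition. For $t\ge t_a+n-1$, the mean of $\Gamma_j^{(t)}$ is at least $bn(1-\alpha^n)\ge bn/2$. For $m\ge1$, the average
\[
\bar Z_m=\frac1m\sum_{i=1}^mZ_{t_a+(i+1)n-2}
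\]
therefore has mean greater than $2h$ and variance at most $n\rho^2/m$. If $T-t_a+1\ge(m+1)n$, then $\bar Z_m\le h$, and so $|\bar Z_m-\E\bar Z_m|>h$.

\v Sid\'ak's inequality \cite{sidak} states that centered jointly Gaussian variables $X_0,\dots,X_k$ satisfy
\[
\PP\big(|X_0|\le h,\dots,|X_k|\le h\big)\ge\PP\big(|X_0|\le h\big)\,\PP\big(|X_1|\le h,\dots,|X_k|\le h\big).
\]
The event $\{T\ge t_a\}$ says that the centered variables $Z_t$, $t<t_a$, all lie in $[-h,h]$. Taking $X_0=\bar Z_m-\E\bar Z_m$, we obtain
\[
\PP_{t_a}\big(T-t_a+1\ge(m+1)n\mid T\ge t_a\big)\le2(4\kappa)^{-m}.
\]
Summing over $m$ gives $J_P(T)\le3n$.

\end{document}
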